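# Boosted Kernel Ridge Regression: Optimal Constants and Soft Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lei and Zhou (2019) proved that boosted kernel ridge regression (BKRR) with early stopping learns at the rate $n^{-r/(2r+s)}$, up to a constant they did not optimize. Their ridge parameter depends on the regularity $r$ and the capacity $s$, and their stopping rule uses the noise level and the confidence level. We determine the optimal constant and attain it without any of this information. The estimator runs a cascade of boosting iterations with an arbitrary fixed ridge parameter and averages over a data-driven distribution of stopping times. Up to a remainder of nearly parametric order, it also attains the exact minimax risk of each individual kernel and input distribution. For BKRR itself we give a tuning-free stopping rule with an explicit constant. When $s(e^r-1)\ge 2r$, no tuning of BKRR improves this constant, and it equals the minimax constant precisely in the case of equality.

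**Keywords:** learning theory, kernel ridge regression, boosting, sharp adaptation, integral operator

## 1. Introduction

Kernel ridge regression (KRR) cannot exploit regularity of the target beyond a fixed level. A simple remedy is to refit it to its own residuals. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Given a sample $D=\{(x_i,y_i)\}_{i=1}^n$, write $y=(y_i)_i$, $S_Df=(f(x_i))_i$ and $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$. For $z\in\mathbb R^n$ and $\lambda>0$, put

$$\mathrm{KRR}_\lambda(z)=\arg\min_{f\in\mathcal H_K}\big\{\|S_Df-z\|_n^2+\lambda\|f\|_K^2\big\}.$$

BKRR starts from $f^{(0)}=0$ and sets $f^{(k)}=f^{(k-1)}+\mathrm{KRR}_\lambda(y-S_Df^{(k-1)})$.

Theorem 6 of Lin, Lei and Zhou (2019) concerns a regression function $f_\rho$ of regularity $r\ge1/2$ and a capacity exponent $s\in(0,1]$. It provides a stopping time $\hat k$ such that, with confidence $1-\delta$,

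$$\|f^{(\hat k)}-f_\rho\|_\rho\le C\,n^{-\frac r{2r+s}}\log^{10}\frac{16}\delta\qquad\text{if }\lambda=(c/n)^{\frac1{2r+s}}.\tag{1}$$

That paper leaves three matters open: whether a large $\lambda$ can be used (its Remark 8), the optimal constant (its Remark 9), and a rule that does not depend on $\delta$ (its Section 3.3). The exponent in (1) is minimax optimal. Later work on adaptive kernel methods has reduced the prior information needed to reach it, but its guarantees hold up to constant or logarithmic factors.

We address all three matters, with the constant as the main goal. Stopping alone cannot reach the optimal constant in general, so we extend BKRR in two ways. First, we run several layers of boosting, each of which pursues the layer before it:

$$f^{(0,l)}=0,\qquad f^{(k,l)}=f^{(k-1,l)}+\mathrm{KRR}_\lambda\big(S_Df^{(k-1,l-1)}-S_Df^{(k-1,l)}\big),\qquad k,l\ge1.\tag{2}$$

Here $S_Df^{(k,0)}$ stands for $y$, so the first layer is BKRR. Second, we allow *soft stopping*: we choose a probability distribution over $k$ and return the corresponding average.

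Our first result identifies the minimax risk up to a factor $1+o(1)$. Our second and main result shows that the softly stopped cascade attains it, with any fixed $\lambda$ and no knowledge of the distribution. Our third result quantifies what ordinary early stopping of BKRR can achieve. The proofs rest on a binomial representation of (2), a perturbation bound for the square root of the integral operator, and an extremal problem for the spectrum.

## 2. Main Results

The sample is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. We assume $n\ge3$ and normalize the kernel so that $\sup_xK(x,x)\le1$.

### 2.1 Optimal Constants

The noise $\xi=y-f_\rho(x)$ may be heteroscedastic. We assume that, for some $\sigma>0$ and $M\ge2\sigma$,

$$\mathbb E[\xi^2\mid x]\le\sigma^2,\qquad \mathbb E[e^{|\xi|/M}\mid x]\le2.\tag{3}$$

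Gaussian noise of variance $\sigma^2$ satisfies (3). The output condition of Lin et al. (2019), with constants $M_0$ and $\gamma$, implies (3) with $\sigma=\gamma$ and $M=2\max\{M_0,\gamma\}$.

Let $K_x=K(\cdot,x)$, let $L_Kf=\int f(x)K_x\,d\rho_X(x)$, and let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $L_K$. The regularity and capacity conditions are

$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le R,\qquad r\ge1/2,\tag{4}$$

$$\mathcal N(t):=\mathrm{Tr}[L_K(L_K+tI)^{-1}]\le C_0t^{-s}\quad\text{for all }t>0,\qquad0<s\le1.\tag{5}$$

For $s=1$, condition (5) says that $\mathrm{Tr}\,L_K\le C_0$. In that case we assume $C_0\le1$, which loses nothing.

Consider the minimax risk $\inf_{\tilde f}\sup_\rho\mathbb E\|\tilde f-f_\rho\|_\rho^2$, where the infimum runs over all estimators. We use two versions.

- $\mathfrak M_n(K,\rho_X)$ is its value when $\rho$ ranges over the distributions with marginal $\rho_X$ that satisfy (3) and (4). The estimator may use $\rho_X$.
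- $\mathfrak M_n$ is its value when $\rho$ ranges over all distributions that satisfy (3)–(5), maximized over $(\mathcal X,K)$. This is the benchmark for a bound such as (1), which holds for all kernels.

The first version is governed by Pinsker's quantity

$$\mathcal P_n=\inf_{\mu>0}\Big\{R^2\mu^{2r}+\frac{\sigma^2}n\sum_j\big(1-(\mu/t_j)^r\big)_+^2\Big\}.\tag{6}$$

For the second, call a measure $m$ on $(0,\infty)$ *admissible* if $\int\frac z{z+t}\,dm(z)\le t^{-s}$ for all $t>0$. Define

$$\Lambda_*=\sup_{m\text{ admissible}}\int(1-z^{-r})_+^2\,dm(z),$$

which depends only on $r$ and $s$. Put $c_s=s^s(1-s)^{1-s}$, with $c_1=1$, and

$$\Phi_n(\Lambda)=\min_{\mu>0}\Big\{R^2\mu^{2r}+\frac{\sigma^2C_0\Lambda}{n\mu^s}\Big\}=\Big(1+\frac{2r}s\Big)R^{\frac{2s}{2r+s}}\Big(\frac{s\sigma^2C_0\Lambda}{2rn}\Big)^{\frac{2r}{2r+s}}.\tag{7}$$

**Theorem 1** *(a) There is a constant $C=C(r,R,M)$ such that, for every $K$, $\rho_X$ and $n$,*

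$$\Big|\sqrt{\mathfrak M_n(K,\rho_X)}-\sqrt{\mathcal P_n}\Big|\le\frac{C\sqrt{\mathcal P_n}}{\log n}+\frac{C\log^6n}{\sqrt n}.$$

*(b) As $n\to\infty$, we have $\mathfrak M_n=(1+o(1))\,\Phi_n(\Lambda_*)$.*

*(c) If $4r^2\ge(1-s)(2r+s)^2$, and in particular if $r\ge1$, then*

$$\Lambda_*=\frac1{c_s}\Big(\frac{2r}{2r+s}\Big)^2\Big(\frac s{2r+s}\Big)^{s/r}.\tag{8}$$

**Remark 2** Part (a) gives $\mathfrak M_n(K,\rho_X)\sim\mathcal P_n$ whenever $n\mathcal P_n/\log^{12}n\to\infty$. This covers every spectrum that is bounded below by a power of $j$. Nothing is assumed about the eigenfunctions, and $K$ and $\rho_X$ may change with $n$. For exponentially decaying spectra the remainder can dominate, and we do not claim a sharp constant there.

### 2.2 Adaptive Stopping Rules

Fix any $\lambda>0$ that does not depend on $n$, for instance $\lambda=1$. Set

$$\ell=\lceil\log n\rceil,\qquad\varepsilon=1/\ell,\qquad p=\ell^4,\qquad\nu=\ell^6/n,\qquad\bar k=\lfloor\lambda/\nu\rfloor.$$

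The candidate stopping times form the grid

$$\mathcal G=\{0\}\cup\big\{\min\{\bar k,\lfloor(1+\varepsilon)^j\rfloor\}:j=0,1,2,\dots\big\},$$

which has $O(\ell^2)$ elements.

By (2), $S_Df^{(k,l)}=W_{k,l}\,y$ for a matrix $W_{k,l}$ that depends only on the inputs. With the residuals $\hat\xi_i=y_i-f^{(\bar k)}(x_i)$, define

$$\mathrm{Crit}(W)=\|y-Wy\|_n^2+\frac{2(1+\varepsilon)}n\sum_{i=1}^n\hat\xi_i^2\,W_{ii}.\tag{9}$$

The **hard rule** chooses $\hat k\in\mathcal G$ to minimize $\mathrm{Crit}(W_{k,1})$ and returns the BKRR iterate $f^{(\hat k)}$.

The **soft rule** chooses a probability vector $\hat a$ on $\mathcal G$ to minimize $\mathrm{Crit}(\sum_ka_kW_{k,p})$ and returns

$$\hat f=\sum_{k\in\mathcal G}\hat a_kf^{(k,p)}.$$

Ties are broken measurably. Neither rule splits the sample or uses $r,s,R,C_0,\sigma,M$ or $\delta$. Both inspect the whole grid. After one eigendecomposition of the kernel matrix, Lemma 8 reduces this to $O(n^2)$ operations per grid point and, for the soft rule, a convex quadratic program in $O(\ell^2)$ variables.

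For $\delta\in(0,1)$ write

$$u=\log\frac n\delta,\qquad\eta=\frac{\sqrt u}{\ell^{3/2}},\qquad\omega=\frac{\ell^4u^2}{\sqrt n}.$$

A *monotone filter* is a nondecreasing, left-continuous function $w:[0,\infty)\to[0,1]$ with $w(0)=0$. The soft rule competes with the bias–variance trade-off of every such filter, applied to the unknown operator $L_K$.

**Theorem 3** *Assume (3) and $f_\rho\in\mathcal H_K$. There is a constant $C=C(\lambda)$ such that, for every monotone filter $w$, with confidence $1-\delta$,*

$$\|\hat f-f_\rho\|_\rho\le(1+C\eta)\Big\{\Big\|f_\rho-w\Big(\frac{L_K}{1+C\varepsilon}\Big)f_\rho\Big\|_\rho^2+\frac{\sigma^2}n\mathrm{Tr}\big[w(L_K)^2+C\varepsilon\,w(L_K)\big]\Big\}^{1/2}+C(M+\|f_\rho\|_K)\,\omega.$$

This leads to the main result.

**Theorem 4** *Assume (3) and (4). There is a constant $C=C(r,\lambda)$ such that, for every $n\ge3$ and $\delta\in(0,1)$, with confidence $1-\delta$,*

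$$\|\hat f-f_\rho\|_\rho\le(1+C\eta)\sqrt{\mathcal P_n}+C(M+R)\,\omega.\tag{10}$$

*Moreover,*

$$\big(\mathbb E\|\hat f-f_\rho\|_\rho^2\big)^{1/2}\le(1+C/\ell)\sqrt{\mathcal P_n}+C(M+R)\,\ell^6/\sqrt n.\tag{11}$$

*If (5) also holds, then $\mathcal P_n\le\Phi_n(\Lambda_*)$. Consequently, for every fixed $(r,s,R,C_0,\sigma,M)$, uniformly over all kernels and all $\rho$ satisfying (3)–(5),*

$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le(1+o(1))\,\mathfrak M_n.$$

**Remark 5** Under (5), the bound (10) implies (1) for $\hat f$, with $\log^2$ in place of $\log^{10}$. If $\delta\ge n^{-b}$ for a fixed $b$, then $\eta=O(1/\log n)$, so the confidence level does not enter the leading term. By Theorem 1, the leading constant in the mean squared error cannot be improved, even by an estimator that knows $\rho_X$ and all the parameters. The powers of $\ell$ were chosen to keep the proofs short and are too conservative for moderate sample sizes.

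### 2.3 The Best Constant for Ordinary Early Stopping

Let $q_s$ be the positive solution of $s(e^q-1)=2q$. It satisfies $q_s>1$. Put

$$\Lambda_1=\frac1{c_s}\Big(\frac r{e\,q_s}\Big)^s(1-e^{-q_s})^2.$$

**Theorem 6** *(a) Under (3)–(5), the hard rule satisfies, with confidence $1-\delta$,*

$$\|f^{(\hat k)}-f_\rho\|_\rho\le(1+C\eta)\sqrt{\Phi_n(\Lambda_1)}+C\omega,$$

*where $C$ depends only on $r,s,R,C_0,\sigma,M$ and $\lambda$.*

*(b) Let $r\ge q_s$. For all large $n$ there are a kernel and a distribution satisfying (3)–(5) such that, with probability tending to one,*

$$\inf_f\|f-f_\rho\|_\rho^2\ge(1-o(1))\,\Phi_n(\Lambda_1).$$

*The infimum runs over all convex combinations of BKRR iterates, with arbitrary $k$ and $\lambda$.*

*(c) We have $\Lambda_1=\Lambda_*$ if $r=q_s$, and $\Lambda_1>\Lambda_*$ if $r>q_s$. For fixed $s$, the ratio $\Phi_n(\Lambda_1)/\Phi_n(\Lambda_*)$ is of order $r^s$ as $r\to\infty$.*

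**Remark 7** Part (a) strengthens (1) for the original algorithm. Parts (b) and (c) show that BKRR avoids saturation in the exponent but retains a form of it in the constant. No stopping rule or averaging removes this loss, which is why we use the cascade. For $r<q_s$, we do not claim that $\Lambda_1$ is the best constant for BKRR.

## 3. Related Work

### 3.1 Boosting and Spectral Filters

Bühlmann and Yu (2003) analyzed $L_2$-Boosting as a spectral filter. Lin et al. (2019) studied it with KRR as the weak learner in random design, and theirs is the work we improve. The binomial tails that arise from (2) are classical polynomial approximations of a step function. Kaiser and Hamming (1977) used such polynomials to sharpen a filter by applying it repeatedly. Velikanov, Panov and Yarotsky (2024) compare spectral algorithms through their asymptotic errors in specific data models with power-law spectra.

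### 3.2 Exact Constants

The quantity (6), its optimal filter and the Gaussian prior in Proposition 14 are due to Pinsker (1980). Nussbaum (1985) obtained the exact constant for fixed-design regression. Sharp adaptation originates with Efromovich and Pinsker (1984). The idea of reaching it by competing with monotone filters appears in Beran and Dümbgen (1998) and Cavalier and Tsybakov (2001). Efromovich and Pinsker (1996) treat heteroscedastic regression over Sobolev classes on an interval. Lu, Ding, Zhang and Lin (2024) find the Pinsker bound for inner product kernels on high-dimensional spheres.

In these results the basis that defines the function class is known. Under (4) it depends on the unknown $\rho_X$. For general kernels, the minimax risk was known up to constant factors (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Pathak, Wainwright and Xiao, 2024). To our knowledge, sharp adaptation for a general kernel and an unknown marginal is new, as is the exact constant under (5) for $s<1$. The latter is not the classical Pinsker constant, because power-law spectra need not be least favorable (Section 6).

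### 3.3 Stopping Rules

Caponnetto and Yao (2010) adapt by holding out data. Blanchard, Mathé and Mücke (2019) use Lepskii's principle with known noise constants and lose a power of $\log\log n$. Celisse and Wahl (2021) obtain optimal rates over ranges of $r$ from discrepancy principles with known variance. Nguyen and Mücke (2026) and Wang, Chen and Wang (2026) give adaptive rules for random features. These results concern rates.

Criterion (9) is a heteroscedastic version of that of Mallows (1973); see Andrews (1991). Hansen (2007) and Liu and Okui (2013) minimize such criteria over averages of estimators. Kneip (1994), Arlot and Bach (2009) and Bellec and Yang (2020) prove oracle inequalities for linear smoothers in the in-sample norm. The first part of the proof of Proposition 13 follows this tradition. Lemma 11 and Proposition 12 are what carry the leading constant over to the population norm and the population eigenbasis.

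## 4. Operator Representations and Error Estimates

Write $L=L_K$ and define

$$S_D^Tc=\frac1n\sum_ic_iK_{x_i},\qquad T=S_D^TS_D,\qquad A=S_DS_D^T=\frac1n\big(K(x_i,x_j)\big)_{i,j}.$$

The operators $T$ and $A$ have the same nonzero eigenvalues, and these lie in $(0,1]$. For $f\in\mathcal H_K$ we have $\|f\|_\rho=\|L^{1/2}f\|_K$ and $\|f\|_D:=\|S_Df\|_n=\|T^{1/2}f\|_K$. From now on $\xi=y-S_Df_\rho$ is the noise vector.

In Sections 4.1–4.4, constants denoted by $C$ depend only on $\lambda$, and $n\ge n_0(\lambda)$ is sufficiently large. We often use $\ell\le2u$, which gives $\varepsilon\le2\eta$.

### 4.1 Operator Representation of the Cascade

Put $\pi(t)=t/(t+\lambda)$ and

$$\beta_{k,l}(t)=\mathbb P\{\mathrm{Bin}(k,\pi(t))\ge l\}.$$

For a convex combination $w$ of these functions with $l\ge1$, let $g_w(t)=w(t)/t$, extended continuously to $0$. Let $f_w=S_D^Tg_w(A)y$.

**Lemma 8** *We have $f^{(k,l)}=f_{\beta_{k,l}}$ and $W_{k,l}=\beta_{k,l}(A)$. If $w$ is a convex combination of functions $\beta_{k,l}$ with $k\le\bar k$ and $l\ge1$, and $f_\rho\in\mathcal H_K$, then*

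$$0\le w(A)_{ii}\le\varepsilon^6,\qquad\|f_w-f_\rho\|_K\le\|f_\rho\|_K+\nu^{-1/2}\langle\xi,w(A)\xi\rangle_n^{1/2}.\tag{12}$$

*These statements hold for every $n$.*

**Proof.** We have $\mathrm{KRR}_\lambda(z)=S_D^T(A+\lambda I)^{-1}z$. Hence (2) corresponds to the recursion

$$\beta_{k,l}=(1-\pi)\beta_{k-1,l}+\pi\beta_{k-1,l-1},\qquad\beta_{k,0}=1,\qquad\beta_{0,l}=0\quad(l\ge1),$$

which the binomial tails satisfy.

Next, $\beta_{k,l}(t)\le k\pi(t)\le t/\nu$. Therefore $w(A)_{ii}\le A_{ii}/\nu\le1/(n\nu)=\varepsilon^6$. Finally,

$$f_w-f_\rho=-(I-w(T))f_\rho+S_D^Tg_w(A)\xi.$$

The squared norm of the last term is $\langle\xi,Ag_w(A)^2\xi\rangle_n$, and $tg_w(t)^2\le w(t)/\nu$. ∎

### 4.2 Spectral Properties

Soft stopping of layer $p$ reproduces any monotone filter, up to a small shift of its argument.

**Lemma 9** *There is a constant $C_1$ with the following property. For every monotone filter $w$ and every $\Delta_1\ge(C_1p\nu)^{1/2}$, some convex combination $\bar w$ of $\{\beta_{k,p}:k\in\mathcal G\}$ satisfies, for all $t\in[0,1]$,*

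$$w\Big(\big(\sqrt{t/(1+C_1\varepsilon)}-\Delta_1\big)_+^2\Big)-\frac1n\le\bar w(t)\le w\Big(\big(\sqrt t-\Delta_1\big)_+^2\Big)+\frac1n.\tag{13}$$

**Proof.** We first find, for each $\tau\in[C_1p\nu,\infty]$, an index $k=k(\tau)\in\mathcal G$ such that

$$\mathbf 1\{t>(1+C_1\varepsilon)\tau\}-\tfrac1n\le\beta_{k,p}(t)\le\mathbf 1\{t>\tau\}+\tfrac1n,\qquad t\in[0,1].\tag{14}$$

For $\tau\ge1$ take $k=0$. Otherwise, let $k$ be the largest element of $\mathcal G$ with $k\pi(\tau)\le p/(1+\varepsilon)$. If $C_1$ is large, then $\bar k\pi(\tau)>p$, so $k<\bar k$. The next grid point is at most $(1+\varepsilon)(k+1)$. Hence

$$k\pi(\tau)\ge p(1+\varepsilon)^{-2}-1\ge(1-3\varepsilon)p.$$

For $(1+C_1\varepsilon)\tau<t\le1$ we have

$$\frac{\pi(t)}{\pi(\tau)}=1+\frac{\lambda(t-\tau)}{\tau(t+\lambda)}\ge1+\frac{C_1\varepsilon\lambda}{1+\lambda}.$$

So for large $C_1$ the binomial mean $k\pi(t)$ is at least $(1+\varepsilon)p$ at such $t$. For $t\le\tau$ it is at most $p/(1+\varepsilon)$. In both cases, Chernoff's inequality bounds the relevant tail by $e^{-c\varepsilon^2p}=e^{-c\ell^2}\le1/n$, where $c>0$ is absolute. This proves (14).

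Now write $w(t)=\mathbb P\{\Theta<t\}$ for a random variable $\Theta\in[0,\infty]$. Take $\tau=(\sqrt\Theta+\Delta_1)^2$ in (14) and average over $\Theta$. ∎

The next lemma identifies least favorable spectra. For $q>0$, put $\psi_q(z)=z/(sq+(1-s)z)$.

**Lemma 10** *(a) Every admissible $m$ satisfies $\int\psi_q\,dm\le q^{-s}/c_s$. The point mass of size $q^{-s}/c_s$ at $q$ is admissible.*

*(b) The inequality $\phi\le\phi(q)\psi_q$ holds on $(0,\infty)$ in each of the following cases:*

1. *$\phi(z)=(1-e^{-z})^2$ and $q=q_s$;*
2. *$\phi(z)=(1-z^{-r})_+^2$ and $q=(1+2r/s)^{1/r}$, provided that $4r^2\ge(1-s)(2r+s)^2$.*

**Proof.** (a) For $s<1$, use admissibility at $t=sq/(1-s)$. For $s=1$, multiply the admissibility condition by $t$ and let $t\to\infty$. The second claim follows from $q/(q+t)\le c_s(q/t)^s$.

(b) In case 1, the derivative of $\phi/\psi_q$ has the sign of

$$2sq+2(1-s)z-sq(e^z-1)/z.$$

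This function is strictly concave, positive at $0$ and zero at $q$. So $\phi/\psi_q$ is largest at $q$, where $\psi_q(q)=1$.

In case 2 it suffices to consider $v=1/z\in(0,1]$. There $\phi/\psi_q$ equals $G(v)=(1-v^r)^2(1-s+sqv)$. On $(0,1)$, $G'$ has the sign of

$$H(v)=sq-sq(1+2r)v^r-2r(1-s)v^{r-1}.$$

We have $H(1/q)=0$ and

$$H'(v)=rv^{r-2}\big[2(1-s)(1-r)-sq(1+2r)v\big].$$

Thus $H$ increases strictly on an initial interval, which may be empty, and decreases strictly afterwards.

The hypothesis says that $G(1/q)\ge G(0)$. So $1/q$ cannot lie in the initial interval, since $H$ would then be negative on $(0,1/q)$. It follows that $G$ decreases after $1/q$. Before $1/q$, the function $H$ changes sign at most once, from negative to positive. Hence $\max G=\max\{G(0),G(1/q)\}=G(1/q)$. ∎

### 4.3 Bounding the Bias

**Lemma 11** *With confidence $1-\delta/4$,*

$$\|T^{1/2}-L^{1/2}\|\le\Delta:=C\ell\sqrt{u/n}.\tag{15}$$

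**Proof.** Let $z_0=Cu/n$ be as in Lemma 15. If $z_0>1$, the claim is trivial. Otherwise, on the event of that lemma,

$$\|(T+zI)^{-1}-(L+zI)^{-1}\|\le\begin{cases}z^{-1},&0<z<z_0,\\ \sqrt{z_0}\,z^{-3/2},&z_0\le z\le1,\\ \sqrt{z_0}\,z^{-2},&z>1.\end{cases}$$

The first line holds because both resolvents lie between $0$ and $z^{-1}I$. The second follows from a Neumann series. The third uses $\|T-L\|\le\sqrt{z_0}$, which follows from Lemma 15 at $z=1$. Insert these bounds in

$$T^{1/2}-L^{1/2}=\frac1\pi\int_0^\infty\sqrt z\,\big[(L+zI)^{-1}-(T+zI)^{-1}\big]\,dz.$$

The result is at most $\sqrt{z_0}\,(4+\log(1/z_0))$. ∎

The following estimate has leading constant one and requires no smoothness of the filter.

**Proposition 12** *Suppose that (15) holds. For every nonincreasing $\varrho:[0,\infty)\to[0,1]$ and every $f\in\mathcal H_K$,*

$$\|\varrho(T)f\|_D\le\big\|\varrho\big(L/(1+\varepsilon)^2\big)f\big\|_\rho+2\ell\Delta\|f\|_K.$$

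**Proof.** First let $\varrho$ be the indicator of $[0,t]$ or $[0,t)$, with $0<t<\infty$. Put $P=\varrho(T)$ and $Q=I-\varrho(L/(1+\varepsilon)^2)$. Following Davis and Kahan (1970), we use the identity

$$P(L^{1/2}-T^{1/2})Q=PQL^{1/2}-T^{1/2}PQ.$$

The first term on the right has norm at least $(1+\varepsilon)\sqrt t\,\|PQ\|$. The second has norm at most $\sqrt t\,\|PQ\|$. Hence $\sqrt t\,\|PQ\|\le\ell\Delta$, and

$$\|Pf\|_D\le\|(I-Q)f\|_D+\sqrt t\,\|PQf\|_K\le\|(I-Q)f\|_\rho+\Delta\|f\|_K+\ell\Delta\|f\|_K.$$

The cases $t=0$ and $t=\infty$ are immediate.

For general $\varrho$, write $\varrho^2=\int_0^1\mathbf 1\{\varrho^2>v\}\,dv$. Each integrand is an indicator of the kind just treated. Minkowski's inequality in $L^2(dv)$ completes the proof. ∎

### 4.4 Bounding the Error of the Selected Filter

**Proposition 13** *Assume (3) and $f_\rho\in\mathcal H_K$. Fix $l\ge1$ and a closed subset $\mathcal W$ of the convex hull of $\{\beta_{k,l}:k\in\mathcal G\}$. Let $\hat w$ minimize $\mathrm{Crit}(w(A))$ over $\mathcal W$, and let $\bar w\in\mathcal W$ be deterministic. With confidence $1-\delta/2$, the bound (15) holds and*

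$$\|f_{\hat w}-f_\rho\|_\rho\le(1+C\eta)\sqrt{\mathcal O}+C(M+\|f_\rho\|_K)\,\omega,$$

*where*

$$\mathcal O=\|(I-\bar w(T))f_\rho\|_D^2+\frac{\sigma^2}n\mathrm{Tr}\big[\bar w(A)^2+C\varepsilon\,\bar w(A)\big].$$

**Proof.** Condition on the inputs. Write $\mathbf f=S_Df_\rho$, $\sigma_i^2=\mathbb E[\xi_i^2\mid x_i]$, $\hat W=\hat w(A)$, $\bar W=\bar w(A)$ and $U=W_{\bar k,1}$. For $W$ in the convex hull of the matrices $W_{k,l}$, $k\in\mathcal G$, define

$$\mathcal L(W)=\|Wy-\mathbf f\|_n^2,\qquad\mathcal Q(W)=\langle\xi,W\xi\rangle_n,$$

$$v(W)=\frac1n\sum_i\sigma_i^2W_{ii},\qquad\hat v(W)=\frac1n\sum_i\hat\xi_i^2W_{ii},\qquad d(W)=\frac{\sigma^2}n\mathrm{Tr}\,W.$$

Note that $v\le d$. Set $\Gamma=(M+\|f_\rho\|_K)^2\ell u^3/n$.

*Step 1: Concentration.* Let $\Pi$ be the orthogonal projection onto the span of $\bar W(I-\bar W)\mathbf f$ and the vectors $(I-W_{k,l})\mathbf f$, $k\in\mathcal G$. Apply Lemma 16 to the contractions

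$$\Pi,\qquad\bar W,\qquad W_{k,l}^{1/2},\qquad\mathrm{diag}(W_{k,l})^{1/2}(I-U)\qquad(k\in\mathcal G).$$

The total failure probability is at most $(2|\mathcal G|+2)\delta/n\le\delta/4$. We work on the complementary event.

For $a,b\ge0$, the inequality $|a-b|\le c$ implies $|a^2-b^2|\le\frac\varepsilon{16}b^2+17c^2/\varepsilon$. Using this and $\operatorname{rank}\Pi\le C\ell^2$, we obtain, for $W=W_{k,l}$,

$$|\mathcal Q(W)-v(W)|\le\tfrac\varepsilon8v(W)+C\Gamma,\tag{16}$$

and also

$$\|\Pi\xi\|_n^2\le C\varepsilon\Gamma,\qquad\|\bar W\xi\|_n^2\le(1+\varepsilon)\tfrac{\sigma^2}n\mathrm{Tr}\,\bar W^2+C\Gamma.\tag{17}$$

*Step 2: The penalty.* For $W=W_{k,l}$ we have

$$\hat v(W)^{1/2}=\|\mathrm{diag}(W)^{1/2}(I-U)(\mathbf f+\xi)\|_n.$$

Since $t(1+t/\lambda)^{-2\bar k}\le\lambda/\bar k\le2\nu$, (12) bounds the contribution of $\mathbf f$ by $\varepsilon^3\sqrt{2\nu}\,\|f_\rho\|_K=\sqrt{2/n}\,\|f_\rho\|_K$.

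The contribution of $\xi$ has mean square

$$\frac1n\sum_iW_{ii}\Big[\sigma_i^2(1-2U_{ii})+\sum_j\sigma_j^2U_{ij}^2\Big].$$

Because $\sum_jU_{ij}^2\le U_{ii}\le\varepsilon^6$, this lies between $(1-2\varepsilon^6)v(W)$ and $v(W)+\varepsilon^6d(W)$. Therefore

$$(1-\tfrac\varepsilon8)v(W)-C\Gamma\le\hat v(W)\le v(W)+\varepsilon d(W)+C\Gamma.\tag{18}$$

The quantities $\mathcal Q,v,\hat v,d$ are linear in $W$. So (16) and (18) extend to the whole convex hull, where they give

$$\tfrac\varepsilon2\mathcal Q(W)-C\Gamma\le(1+\varepsilon)\hat v(W)-\mathcal Q(W)\le C\varepsilon d(W)+C\Gamma.\tag{19}$$

*Step 3: The in-sample error.* Expanding (9) gives

$$\mathrm{Crit}(W)-\|\xi\|_n^2=\mathcal L(W)+2\big[(1+\varepsilon)\hat v(W)-\mathcal Q(W)\big]+2\langle\xi,(I-W)\mathbf f\rangle_n.$$

The vector $(I-W)\mathbf f$ lies in the range of $\Pi$. Its norm is at most $\mathcal L(W)^{1/2}+\mathcal Q(W)^{1/2}$, because $W^2\preceq W$. By (17),

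$$2|\langle\xi,(I-W)\mathbf f\rangle_n|\le\tfrac\varepsilon2\mathcal L(W)+\tfrac\varepsilon2\mathcal Q(W)+C\Gamma.$$

Combining $\mathrm{Crit}(\hat W)\le\mathrm{Crit}(\bar W)$ with this bound, (16) and (19) yields

$$(1-\tfrac\varepsilon2)\mathcal L(\hat W)+\tfrac\varepsilon2\mathcal Q(\hat W)\le(1+\tfrac\varepsilon2)\mathcal L(\bar W)+C\varepsilon d(\bar W)+C\Gamma.$$

By (17) again,

$$\begin{aligned}\mathcal L(\bar W)&=\|(I-\bar W)\mathbf f\|_n^2+\|\bar W\xi\|_n^2-2\langle\Pi\xi,\bar W(I-\bar W)\mathbf f\rangle_n\\&\le(1+\varepsilon)\Big[\|(I-\bar W)\mathbf f\|_n^2+\tfrac{\sigma^2}n\mathrm{Tr}\,\bar W^2\Big]+C\Gamma.\end{aligned}$$

Since $\|(I-\bar W)\mathbf f\|_n=\|(I-\bar w(T))f_\rho\|_D$, we conclude that

$$\mathcal L(\hat W)\le(1+C\varepsilon)\mathcal O+C\Gamma,\qquad\mathcal Q(\hat W)\le C\ell(\mathcal O+\Gamma).\tag{20}$$

*Step 4: The population norm.* Intersect with the event (15). By (15) and (12),

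$$\|f_{\hat w}-f_\rho\|_\rho\le\mathcal L(\hat W)^{1/2}+\Delta\|f_{\hat w}-f_\rho\|_K\le\mathcal L(\hat W)^{1/2}+\Delta\|f_\rho\|_K+\Delta\nu^{-1/2}\mathcal Q(\hat W)^{1/2}.$$

Now apply (20). The claim follows from $\Delta\sqrt{\ell/\nu}=C\eta$, $\Delta\le C\omega$ and $(1+\eta)\sqrt\Gamma\le C(M+\|f_\rho\|_K)\omega$. ∎

### 4.5 A Lower Bound for Every Design

**Proposition 14** *Let $L\ne0$. The infimum in (6) is attained at some $\mu>0$, and the numbers $w_j=(1-(\mu/t_j)^r)_+$ satisfy $\mathcal P_n=\frac{\sigma^2}n\sum_jw_j$. Moreover,*

$$\mathfrak M_n(K,\rho_X)\ge\mathcal P_n-\sigma\sqrt{\frac{2\mathcal P_n\log n}n}-\frac{\sigma^2\log n+6R^2}n.$$

**Proof.** As a function of $b=\mu^r>0$, the expression in (6) is convex and differentiable. It decreases near $0$ and tends to infinity with $b$. At its minimizer,

$$R^2\mu^{2r}=\frac{\sigma^2}nS,\qquad S:=\sum_jw_j(1-w_j)>0.$$

This gives the formula for $\mathcal P_n$, as well as $\sigma^2S/n\le\mathcal P_n$.

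Let $\varphi_j$ be $L^2_{\rho_X}$-orthonormal eigenfunctions for the finitely many $j$ with $w_j>0$. Take $f_\rho=\sum_j\theta_j\varphi_j$ and noise $N(0,\sigma^2)$. Condition (4) then says that $\theta$ belongs to

$$\mathcal E=\Big\{\theta:\sum_j\theta_j^2t_j^{-2r}\le R^2\Big\}.$$

By projection, it suffices to consider estimators $\tilde\theta$ with values in $\mathcal E$. These satisfy $|\tilde\theta|\le R$.

Define $\gamma$ by $\gamma S=\sqrt{2S\log n}+\log n$. Let the $\theta_j$ be independent centered Gaussian variables with variances

$$v_j=\frac{\sigma^2w_j}{n(1+\gamma)(1-w_j)}.$$

Given the inputs, the posterior covariance is $(\mathrm{diag}(v_j^{-1})+G/\sigma^2)^{-1}$, where $G_{jk}=\sum_i\varphi_j(x_i)\varphi_k(x_i)$. We have $\mathbb EG=nI$, and the trace of the inverse is convex. By Jensen's inequality, the Bayes risk is at least

$$\sum_j\Big(\frac1{v_j}+\frac n{\sigma^2}\Big)^{-1}=\frac{\sigma^2}n\sum_j\frac{w_j}{1+\gamma(1-w_j)}\ge\mathcal P_n-\frac{\sigma^2}n\gamma S.$$

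With $Z_j=\theta_j/\sqrt{v_j}$, the event $\theta\notin\mathcal E$ reads $\sum_ja_j(Z_j^2-1)>\gamma S$, where $a_j=w_j(1-w_j)\le1/4$. Lemma 1 of Laurent and Massart (2000) states that, for $a_j\ge0$,

$$\mathbb P\Big\{\sum_ja_j(Z_j^2-1)\ge2|a|_2\sqrt z+2|a|_\infty z\Big\}\le e^{-z}.$$

With $z=2\log n$ and $|a|_2\le\sqrt S/2$, this gives $\mathbb P\{\theta\notin\mathcal E\}\le n^{-2}$.

Since $\mathbb E|\theta|^4\le3R^4$, the Cauchy–Schwarz inequality shows that this event contributes at most $6R^2/n$ to the average risk of $\tilde\theta$. The remaining contribution is at most the maximal risk over $\mathcal E$. ∎

## 5. Proofs of Main Results

**Proof of Theorem 3.** With confidence $1-\delta$ we have $\max_i|\xi_i|\le2Mu$. For $n<n_0(\lambda)$, the claim therefore follows from (12) by enlarging $C$.

For $n\ge n_0(\lambda)$, let $\bar w$ be given by Lemma 9 with $\Delta_1=\Delta+(C_1p\nu)^{1/2}$. Apply Proposition 13 with $l=p$ and with $\mathcal W$ the whole convex hull. It remains to bound $\mathcal O$ on the event (15).

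Let $\hat t_1\ge\dots\ge\hat t_n$ be the eigenvalues of $A$, and pad $(t_j)$ with zeros if necessary. Weyl's inequality and (15) give $\sqrt{\hat t_j}\le\sqrt{t_j}+\Delta$. By (13), $\bar w(\hat t_j)\le w(t_j)+1/n$. Hence

$$\mathrm{Tr}\,\bar w(A)\le\mathrm{Tr}\,w(L)+1,\qquad\mathrm{Tr}\,\bar w(A)^2\le\mathrm{Tr}\,w(L)^2+3.$$

For the bias, (13) gives $0\le1-\bar w\le\varrho+1/n$ on $[0,1]$, where

$$\varrho(t)=1-w\Big(\big(\sqrt{t/(1+C_1\varepsilon)}-\Delta_1\big)_+^2\Big).$$

If $t\ge(\ell\Delta_1)^2$, then $\Delta_1\le\varepsilon\sqrt t$, and so $\varrho(t/(1+\varepsilon)^2)\le1-w(t/(1+C\varepsilon))$. The part of $f_\rho$ that belongs to eigenvalues of $L$ below $(\ell\Delta_1)^2$ has $\rho$-norm at most $\ell\Delta_1\|f_\rho\|_K$. Proposition 12 therefore yields

$$\|(I-\bar w(T))f_\rho\|_D\le\big\|f_\rho-w\big(L/(1+C\varepsilon)\big)f_\rho\big\|_\rho+C\ell\Delta_1\|f_\rho\|_K.$$

Finally, $\ell\Delta_1\le C(\ell^2\sqrt u+\ell^6)/\sqrt n$, which gives $(1+\eta)\ell\Delta_1\le C\omega$. ∎

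**Proof of Theorem 4.** Condition (4) gives $\|f_\rho\|_K\le R$. If $L=0$, take $w=0$ in Theorem 3. Otherwise take $w(t)=(1-(\mu/t)^r)_+$, with $\mu$ from Proposition 14. The bias term is at most $(1+C\varepsilon)^{2r}R^2\mu^{2r}$, and $\frac{\sigma^2}n\mathrm{Tr}\,w(L)=\mathcal P_n$. So the expression in braces is at most $(1+C(r,\lambda)\varepsilon)\mathcal P_n$. This proves (10).

The estimator does not depend on $\delta$. Its error is therefore stochastically dominated by the right side of (10) with $u=\log n+Z$, where $Z$ is a standard exponential variable. Minkowski's inequality gives (11).

If $m$ is admissible, so is $\mu^s$ times its image under $z\mapsto z/\mu$. Hence

$$\int\big(1-(\mu/z)^r\big)_+^2\,dm(z)\le\Lambda_*\mu^{-s}\qquad\text{for all }\mu>0.\tag{21}$$

Under (5), the measure that puts mass $1/C_0$ at each $t_j$ is admissible. So $\mathcal P_n\le\Phi_n(\Lambda_*)$. Since $\ell^{12}/n=o(\Phi_n(\Lambda_*))$, (11) gives, uniformly over the class,

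$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le(1+o(1))\,\Phi_n(\Lambda_*).\tag{22}$$

The last assertion follows from (22) and the lower bound in Theorem 1(b), which we prove next. ∎

**Proof of Theorem 1.** Part (a) follows from (11) with $\lambda=1$ and from Proposition 14. Part (c) follows from Lemma 10, which gives $\Lambda_*=\phi(q)q^{-s}/c_s$ in case 2. The upper bound in (b) is (22). We prove the lower bound in three steps.

*Step 1: An extremal measure.* In the definition of $\Lambda_*$ we may restrict $m$ to $[1,\infty)$. Admissibility gives $m([t,\infty))\le2t^{-s}$, so these measures are bounded and tight. The constraints and the objective are integrals of bounded continuous functions. Hence a maximizer $m$ exists. Also $\Lambda_*>0$, by Lemma 10(a).

*Step 2: A saddle point.* Let $\mu_n$ be the minimizer in (7) for $\Lambda=\Lambda_*$, and put $a_n=C_0\mu_n^{-s}$. Define

$$J(b)=R^2\mu_n^{2r}b^2+\frac{\sigma^2a_n}n\int(1-bz^{-r})_+^2\,dm(z),\qquad b>0.$$

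By (21), this convex function lies below

$$\bar J(b)=R^2\mu_n^{2r}b^2+\frac{\sigma^2a_n}n\Lambda_*b^{-s/r}.$$

The two functions agree at $b=1$, where $\bar J'(1)=0$. So $J'(1)=0$, and $\min J=J(1)=\Phi_n(\Lambda_*)$.

*Step 3: Discretization.* For integers $1\le j\le N:=\lfloor a_nm([1,\infty))\rfloor$, put

$$z_j=\min\big\{\log n,\ \sup\{z:a_nm([z,\infty))\ge j\}\big\},\qquad t_j=\mu_nz_j.$$

The number of $j$ with $z_j\ge z$ is $\lfloor a_nm([z,\infty))\rfloor$ for $0<z\le\log n$, and zero for larger $z$. Thus every continuous nondecreasing $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ satisfies

$$0\le a_n\int\phi\,dm-\sum_j\phi(z_j)\le1+2a_n(\log n)^{-s}.\tag{23}$$

The left inequality, with $\phi(z)=z/(z+t/\mu_n)$, shows that $(t_j)$ satisfies (5). The right inequality, with $\phi(z)=(1-bz^{-r})_+^2$, gives

$$\mathcal P_n\ge\min J-o(a_n/n)=(1-o(1))\,\Phi_n(\Lambda_*).$$

For $s<1$ we have $\sum_jt_j\le2a_n\mu_n\log n\to0$. For $s=1$, (5) gives $\sum_jt_j\le C_0\le1$. So for large $n$ we can take $\mathcal X=\{*,1,\dots,N\}$, $K(i,j)=\mathbf 1\{i=j\ne*\}$ and $\rho_X(j)=t_j$, with the remaining mass at $*$. The positive eigenvalues of $L_K$ are then exactly the $t_j$. Proposition 14 completes the proof. ∎

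**Proof of Theorem 6.** Write $q=q_s$, and let $\mu_n\asymp n^{-1/(2r+s)}$ minimize

$$R^2\Big(\frac{r\mu}e\Big)^{2r}+\frac{\sigma^2C_0}{c_sn}(1-e^{-q})^2(q\mu)^{-s}.\tag{24}$$

The minimum equals $\Phi_n(\Lambda_1)$.

(a) Bounded $n$ is handled as in Theorem 3. For large $n$ we have $\nu\ll\mu_n\ll\varepsilon$. So some $k\in\mathcal G$ satisfies $\mu:=\lambda/k=(1+O(\varepsilon))\mu_n$. Apply Proposition 13 with $\mathcal W=\{\beta_{j,1}:j\in\mathcal G\}$ and

$$\bar w(t)=\beta_{k,1}(t)=1-(1+t/\lambda)^{-k}.$$

The function $t^r(1+t/\lambda)^{-k}$ is largest at $t=r\lambda/(k-r)$, where it is at most $(r\lambda/(e(k-r)))^r$. By Proposition 12,

$$\|(I-\bar w(T))f_\rho\|_D\le(1+C\varepsilon)R(r\mu/e)^r+2\ell\Delta R.$$

For the variance, put $\psi=\psi_{q\mu}$. Since $\bar w(t)\le1-e^{-t/\mu}$, we have $\bar w\le C\psi$, and Lemma 10(b) gives $\bar w^2\le(1-e^{-q})^2\psi$. The function $\psi$ is concave. Jensen's inequality in an eigenbasis of $L$, followed by the tangent line bound, gives

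$$\mathrm{Tr}\,\psi(T)\le\mathrm{Tr}\,\psi(L)+\mathrm{Tr}[\psi'(L)(T-L)].$$

Here $\mathrm{Tr}[\psi'(L)T]$ is an average of $n$ independent variables in $[0,1/(sq\mu)]$, with mean $\mathrm{Tr}[L\psi'(L)]\le\mathrm{Tr}\,\psi(L)$. By Bernstein's inequality and Lemma 10(a), with confidence $1-\delta/n$,

$$\mathrm{Tr}\,\psi(T)\le(1+\varepsilon)\frac{C_0}{c_s}(q\mu)^{-s}+\frac{C\ell u}{n\mu}.$$

Since $n\mu\ge1$, these estimates give

$$\sqrt{\mathcal O}\le(1+C\varepsilon)\sqrt{\Phi_n(\Lambda_1)}+C\ell^2\sqrt{u/n},$$

and (a) follows.

(b) Take $\mathcal X=\{*,0,1,\dots,N\}$ and $K(i,j)=\mathbf 1\{i=j\ne*\}$, with

$$N=\big\lfloor\big(C_0/c_s-(r\mu_n)^s\big)(q\mu_n)^{-s}\big\rfloor.$$

Give mass $\tau_0=r\mu_n$ to the point $0$, mass $\tau_j=q\mu_n$ to each $j\ge1$, and the rest to $*$. For large $n$ these masses are legitimate, as in Step 3 above. Condition (5) follows from $\tau/(\tau+t)\le c_s(\tau/t)^s$. Let $f_\rho=R\tau_0^{r-1/2}\mathbf 1_{\{0\}}$, which satisfies (4), and let the noise be $N(0,\sigma^2)$.

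Let $\hat\tau_j$ be the empirical frequency of the point $j$, and let $\bar\xi_j$ be the average noise there. Both $n\mu_n$ and $N$ grow like powers of $n$. By Chernoff's inequality and the law of large numbers,

$$\max_j|\hat\tau_j/\tau_j-1|=o_P(1),\qquad\tau_0\bar\xi_0^2=O_P(1/n),\qquad\sum_{j\ge1}\tau_j\bar\xi_j^2=(1+o_P(1))\frac{N\sigma^2}n.$$

Any convex combination $f$ of BKRR iterates has the form

$$f(j)=(1-\varrho(\hat\tau_j))(f_\rho(j)+\bar\xi_j),$$

where $\varrho$ is a convex combination of functions $(1+t/\lambda)^{-k}$. In particular, $\varrho$ is nonincreasing and log-convex, and $\varrho(0)=1$.

Put $\tau_-=\min_{j\ge1}\hat\tau_j$, and define $a\ge0$ by $\varrho(\tau_-)=e^{-aq}$. Then $\varrho(\hat\tau_j)\le e^{-aq}$ for $j\ge1$. By monotonicity and log-convexity,

$$\varrho(\hat\tau_0)\ge\exp\big(-aq\max\{1,\hat\tau_0/\tau_-\}\big).$$

Since $r\ge q$, the right side is $e^{-ar}+o_P(1)$, uniformly in $a$. Thus, uniformly in $f$,

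$$\|f-f_\rho\|_\rho^2\ge F(a)-o_P(\Phi_n(\Lambda_1)),\qquad F(a)=B_1e^{-2ra}+B_2(1-e^{-qa})^2,$$

where $B_1=R^2(r\mu_n)^{2r}$ and $B_2=\sigma^2C_0(q\mu_n)^{-s}/(c_sn)$.

The first-order condition for (24) is $2rB_1e^{-2r}=sB_2(1-e^{-q})^2$. Together with $s(e^q-1)=2q$, it gives $F'(1)=0$. Furthermore,

$$e^{2ra}F'(a)=-2rB_1+2qB_2\,e^{(2r-q)a}(1-e^{-qa})$$

is increasing in $a$. Hence $\min F=F(1)=\Phi_n(\Lambda_1)$.

(c) Since $r\ge q_s>1$, formula (8) applies. With $q_*=(1+2r/s)^{1/r}$, we have

$$c_s\Lambda_*=q_*^{-s}(1-q_*^{-r})^2,\qquad c_s\Lambda_1=\max_{z>0}z^{-s}(1-e^{-rz/e})^2.$$

Now $e^{-rz/e}\le z^{-r}$, with equality only at $z=e$. Also, $q_*=e$ exactly when $r=q_s$. Taking $z=q_*$ gives $\Lambda_1>\Lambda_*$ for $r>q_s$. For $r=q_s$, both displayed quantities equal $e^{-s}(1-e^{-r})^2$.

Finally, the ratio of the risks is $(\Lambda_1/\Lambda_*)^{2r/(2r+s)}$. As $r\to\infty$ we have $c_s\Lambda_*\to1$, while $\Lambda_1$ is proportional to $r^s$. ∎

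## 6. Numerical Illustration

We report no simulations. The numbers below are evaluations of the formulas above.

The table gives $\Phi_n(\Lambda_1)/\Phi_n(\Lambda_*)$, which bounds the asymptotic price of using BKRR with the hard rule. Starred entries have $r\ge q_s$. For these, Theorem 6(b) shows that the price is exact and unavoidable for BKRR.

| | $r=1$ | $r=2$ | $r=5$ | $r=10$ |
|---|---|---|---|---|
| $s=1/2$ ($q_s\approx2.34$) | 1.10 | 1.003 | 1.08* | 1.29* |
| $s=1$ ($q_s\approx1.26$) | 1.01 | 1.04* | 1.41* | 2.16* |

Next take $r=1$ and $s=1/2$. The power law $t_j=cj^{-2}$ satisfies (5) with best constant $C_0=\pi\sqrt c/2$. Its Pinsker value is asymptotic to $\Phi_n(16/(15\pi))$, where $16/(15\pi)\approx0.340$. Formula (8) gives $\Lambda_*\approx0.572$, attained by a spectrum concentrated at one point. The minimax risk under (5) is thus about $1.52$ times the value that the classical Pinsker constant would suggest.

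## Appendix A. Auxiliary Lemmas

Both lemmas are standard consequences of known concentration inequalities.

**Lemma 15** *There is an absolute constant $C$ such that, with $z_0=Cu/n$ and with confidence $1-\delta/4$,*

$$\|(L+zI)^{-1/2}(T-L)(L+zI)^{-1/2}\|\le\tfrac12\sqrt{z_0/z}\qquad\text{for all }z\in[z_0,1].$$

**Proof.** We use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $X_i$ be independent centered self-adjoint operators with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,

$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge t\Big\}\le\frac{8\,\mathrm{Tr}\,V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).$$

Fix $z\in[u/n,1]$. Put $h_i=(L+zI)^{-1/2}K_{x_i}$ and $X_i=\frac1n(h_i\otimes h_i-\mathbb E[h_i\otimes h_i])$. We may take $b=1/(nz)$ and $V=b\,(L(L+zI)^{-1}+P)$, where $P$ is any rank-one orthogonal projection. Then $b\le\|V\|\le2b$ and $\mathrm{Tr}\,V\le(n+1)b$.

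Choose $t=C'\sqrt{u/(nz)}$ with $C'$ large, and take a union bound over the dyadic $z\in[u/n,1]$. The norm in question is nonincreasing in $z$. The bound therefore extends to intermediate $z$ after enlarging the constant. ∎

**Lemma 16** *Assume (3) and condition on the inputs. For any $n\times n$ matrix $B$ with $\|B\|\le1$, with confidence $1-\delta/n$,*

$$\Big|\|B\xi\|_n-\big(\mathbb E\|B\xi\|_n^2\big)^{1/2}\Big|\le CMu^{3/2}/\sqrt n,$$

*where $C$ is an absolute constant.*

**Proof.** Put $b=4Mu$ and $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le b\}$. By (3),

$$\mathbb P\{\xi\ne\xi'\}\le2ne^{-4u}\le\frac{\delta}{2n},\qquad\mathbb E\|\xi-\xi'\|_n^2\le\frac{10M^2}{n^2}.$$

Talagrand (1996, Theorem 6.6) shows that a convex $1$-Lipschitz function of independent variables in $[-b,b]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$. Apply this to $\sqrt n\,\|B\xi'\|_n$. Integrating the tail shows that its median is within $Cb$ of its root mean square. Taking $t=Cb\sqrt u$ finishes the proof. ∎
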